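# Exact Reduction of Noisy Discrete Measures in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A measure with $N$ atoms can be replaced by a measure on $n+1$ of these atoms without changing the integrals of $n$ given functions. The standard algorithms for this task perform at least order $n$ pivots, one after the other. We show that a small amount of noise in the input removes this sequential bottleneck. For arbitrary atoms and functions, and independent weights with relative noise $\sigma$, our algorithm finds an exact reduction in $\operatorname{polylog}(N)\log(2/\sigma)$ rounds of weighted least squares. No condition number of the atoms enters the bound. A similar bound holds for uniform weights on smoothly distributed data. The algorithm is a random walk on the weights that reads their digits only when it needs them. The unread digits let it delete a fraction $\Omega(1/\log N)$ of the surplus atoms at a time, exactly.

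## 1 Introduction

Many computations use a large weighted data set only through finitely many averages. In that case almost all of the data can be discarded.

**Theorem 1 (Tchakaloff [1]).** *Let $\mu$ be a positive measure with atoms $x_1,\dots,x_N$ and let $f_1,\dots,f_n$ be real functions. Some positive measure on at most $n+1$ of these atoms has the same mass as $\mu$ and the same integral of every $f_i$.*

Computing such a measure is called *recombination*. Let $A$ be the matrix with columns $a_j=(1,f_1(x_j),\dots,f_n(x_j))$, and identify $\mu$ with its vector of weights. It suffices to find a vertex of
$$\{w\ge 0:\ Aw=A\mu\},$$
that is, a point whose nonzero coordinates index linearly independent columns. We ask how many successive steps this takes, when one step may solve a linear system.

**Related work.** The classical method moves along a kernel vector until one weight vanishes, and repeats [3]. Divide and conquer [4, 5, 6] and streaming updates [7] reduce the arithmetic cost, but still use at least order $n$ successive pivots on generic input. The same task is the primal half of crossover in linear programming [8], where it is a recognized obstacle to parallel solvers [10]. A recent crossover method based on least squares also has only a linear bound on its number of steps [9]. Interior point methods need $\widetilde O(\sqrt n)$ rounds, times the number of bits of accuracy [11], and random perturbations can make their termination cheap [12].

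Cosentino, Oberhauser and Abate [2] proposed to find all $n+1$ atoms at once by sampling cones. They proved a constant bound on the number of iterations for $n=2$. In higher dimension they observed that few iterations suffice on random data, and left a corresponding bound open. We prove such a bound for a different algorithm.

Several of our tools are known. Random walks in the kernel are standard in discrepancy theory [14], and steps shaped by the John ellipsoid appear in sampling [15]. We compute that ellipsoid by the iteration of Cohen, Cousins, Lee and Yang [16], and use a determinant bound of the kind in [17]. Our noise model, and the idea of revealing digits on demand, come from the smoothed analysis of discrete optimization [13].

**Contribution.** A *solve* is an evaluation of
$$(y,c)\longmapsto Y^2A^\top(AY^2A^\top)^+c,\qquad Y=\operatorname{diag}(y),\quad y\ge0 .$$
It returns the solution of $Ad=c$ that is supported on $\operatorname{supp}y$ and minimizes $\sum_j(d_j/y_j)^2$, if there is one. A *round* consists of $O(\log N)$ parallel solves with a common $y$, together with products with $A$, comparisons and coordinatewise operations. We work in exact real arithmetic, with square roots and rounding.

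**Theorem 2.** *Let $A\in\mathbb R^{(n+1)\times N}$ be any matrix and let $0<\sigma\le1$. Let $\mu_1,\dots,\mu_N$ be independent. Suppose that $\mu_j$ takes values in $(0,\nu_j]$ and has density at most $1/(\sigma\nu_j)$, where the $\nu_j>0$ are arbitrary. Algorithm 2 uses*
$$O\big(\log^8N+\log^6N\,\log(1/\sigma)\big)$$
*rounds. It either aborts or returns $w\ge0$ with $Aw=A\mu$. With probability $1-O(1/N)$ over the weights and its own coins, it returns a vertex, and hence a measure with at most $n+1$ atoms.*

The output is exact for the weights that were given. The matrix may be arbitrarily degenerate or ill-conditioned, and the scales $\nu_j$ may be arbitrarily different. Relative noise $N^{-100}$ is enough for a polylogarithmic bound. Theorem 3 transfers the result to empirical measures, where the weights are equal and the points are random.

We do not prove a polylogarithmic bound for worst-case inputs without any noise.

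**Outline.** Section 2 describes the random walk. Section 3 turns it into an exact algorithm, and Section 4 treats empirical measures. All proofs are in the appendices.

## 2 Leverage scores and a random walk

**Background.** Logarithms are natural unless a base is shown. We assume that $N>n+1$ and that $N$ exceeds an absolute constant.

Let $I$ be the current support, $L=\ker A_I\subset\mathbb R^I$ and $k=\dim L$. A vertex is reached when $k=0$. Let the columns of $U$ be a basis of $L$, and write $u_j$ for the rows of $U$. For $y\in\mathbb R^I_{>0}$, the orthogonal projection onto $Y^{-1}L$ is
$$\Pi(y)=Y^{-1}U(U^\top Y^{-2}U)^{-1}U^\top Y^{-1}=\mathrm{Id}-YA_I^\top(A_IY^2A_I^\top)^+A_IY. \tag{1}$$
Its diagonal entries $\tau_j(y)\in[0,1]$ are the *leverage scores*, and they sum to $k$.

Applying $\Pi(y)$ to a vector takes one solve. Averaging $(\Pi(y)g)_j^2$ over $O(\log N)$ random sign vectors $g$ gives estimates $\hat\tau_j(y)$. With probability at least $1-N^{-12}$, all of them are within a factor $2$ of $\tau_j(y)$ [18, 19]. The same holds for $1-\tau_j(y)$, using $\mathrm{Id}-\Pi(y)$.

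**Two potentials.** For $w\in\mathbb R^I_{>0}$ and $W=\operatorname{diag}(w)$, put
$$\Phi(w)=\tfrac12\log\det(U^\top W^{-2}U),\qquad \Psi(w)=\max_{|B|=k}\log\frac{|\det U_B|}{\prod_{j\in B}w_j}.$$
The Cauchy–Binet formula gives
$$\Psi\le\Phi\le\Psi+\tfrac k2\log N. \tag{2}$$
It also shows that $x\mapsto\Phi(e^{-x})$ is convex. Its gradient is $\tau(e^{-x})$.

**A step of the walk.** Set $\kappa=(400\log N)^{-1/2}$ and $m_0=\lceil\log_2(3N)\rceil$. The following procedure takes a positive vector $\ell$ that approximates the current weights.

> **Algorithm 1: Step($\ell$)**
> 1. Set $\lambda^0_j=1/N$ for $j\in I$.
> 2. For $i=0,\dots,m_0-1$, set $\lambda^{i+1}_j=\hat\tau_j(\ell/\sqrt{\lambda^i})+1/N$.
> 3. Set $\lambda=m_0^{-1}\sum_{i<m_0}\lambda^i$ and $y=\ell/\sqrt\lambda$.
> 4. Draw a uniform sign vector $g$ and set $d=\kappa Y\Pi(y)g$.
> 5. Return $d$ if $|d_j|\le\ell_j/2$ for all $j$. Otherwise return $0$.

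**Proposition 1.** *Algorithm 1 uses $O(\log N)$ rounds. If $k\ge1$ and $\ell\le w\le2\ell$, then $w'=w+\mathrm{Step}(\ell)$ satisfies $Aw'=Aw$, $\ w/2\le w'\le 3w/2$, and*
$$\mathbb E\,w'=w,\qquad \mathbb E\frac{w_j}{w'_j}\le1+7\kappa^2,\qquad \mathbb E\,\Psi(w')\ge\Psi(w)+\frac{\kappa^2k}{80}.$$

The walk therefore makes many weights very small, but it never makes one vanish. Setting the small weights to zero would change the moments. Repairing that change can make other weights negative.

## 3 An exact algorithm

**Motivation.** If $\tau_j(w)$ is close to $1$, then atom $j$ can be removed with little effect on the other weights. A small weight need not have this property. For example, two atoms may impose almost the same constraint on the walk, so that their weights shrink together and share their leverage.

Noise makes any one such coincidence unlikely, but there are exponentially many possible ones. Suppose that one weight equals $\mu_0-\sum_{i\le k}2^{-i}z_i$ on the cube $0\le z_i\le1$. For every $\mu_0\in(0,1)$, some corner of the cube makes this weight nonnegative and at most $2^{-k}$. An algorithm that sees all of $\mu$ could be drawn to such points.

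A counting argument allows about $k\log N$ bits of coincidence on a face of dimension $k$. To use it again after $k$ has decreased, we need noise that is independent of the face already chosen. We obtain it by leaving the low digits of $\mu$ unread.

**Reading digits.** For each $j\in I$ the algorithm keeps a power of two $h_j$, and sets
$$\xi_j=\mu_j\bmod h_j\in[0,h_j),\qquad \ell_j=w_j-\xi_j .$$
Thus $\ell_j$ is determined by $w_j-\mu_j$ and the dyadic interval $D_j$ of length $h_j$ that contains $\mu_j$. We maintain
$$\ell_j\ge4Nh_j. \tag{3}$$
Initially $w=\mu$, and $h_j$ is the largest power of two satisfying (3). To *refresh* means to halve each $h_j$, reading one more digit each time, until (3) holds again. By (3), $\ell\le w\le(1+\frac1{4N})\ell$.

Put
$$p=\frac{10^{-4}}{\log N},\qquad \delta=\frac{p}{40\log N}.$$

> **Algorithm 2: Reduce($A,\mu,q,T$)**
>
> Set $w=\mu$, perform $q$ of the following *phases*, and return $w$.
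> 1. Repeat $T$ times: set $w\leftarrow w+\mathrm{Step}(\ell)$ and refresh.
> 2. Let $H$ be the set of atoms whose estimate of $1-\tau_j(\ell)$ is at most $4\delta$.
> 3. Put each $j\in H$ into $S$ independently with probability $p$. Draw independent uniform signs $s_j$ for $j\in S$.
> 4. For $j\in S$, set $d_j=\ell_j$ if $s_j=1$ and $d_j=-w_j$ if $s_j=-1$. Extend $d$ to $I$ by minimizing $\sum_{i\notin S}(d_i/\ell_i)^2$ subject to $Ad=0$.
> 5. Abort if no extension exists, or if $|d_i|>\ell_i/2$ for some $i\notin S$.
> 6. Set $w\leftarrow w+d$, remove the atoms of weight zero from $I$, and refresh.

Step 4 is a single solve. It reads the full weight of an atom only if that atom is about to be deleted. The random signs make the effects on the other atoms cancel.

The *record* at a given time consists of the coins used so far, the intervals $D_j$ for $j\in I$, and the values $\mu_j$ for $j\notin I$.

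**Proposition 2.** *Under the assumptions of Theorem 2, condition on the record at the start of a phase. Then the $\mu_j$ with $j\in I$ are independent, and each has its original law conditioned on $D_j$. Put*
$$G=2^qN^2q(T+1),\qquad \phi=10N^3G/\sigma .$$
*Except with probability $4/N$, at the start of every phase the conditional density of every $w_j$, $j\in I$, is at most $\phi/\ell_j$.*

The next proposition is the main step. It says that a constant fraction of the $k$ available directions become attached to single atoms.

**Proposition 3.** *Suppose that, given the record at the start of a phase, $k\ge1$ and the $w_j$ are independent with densities at most $\phi/\ell_j$. Put $X=\kappa^2T$ and assume*
$$X\ge4\cdot10^7\,\delta^{-1}\log(40N\phi X). \tag{4}$$
*Then, with conditional probability at least $1/4000$, at least $k/7200$ atoms satisfy $1-\tau_j(w)\le\delta$ after step 1.*

**Proposition 4.** *From any state, steps 2–6 abort with probability at most $N^{-11}$. If $r\ge1$ atoms satisfy $1-\tau_j(w)\le\delta$, then these steps decrease $k$ by at least $pr/3$ in expectation.*

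**Complexity.** We take
$$q=\lceil C\log^2N\rceil,\qquad T=\big\lceil C'\log^3N\,(\log^2N+\log(1/\sigma))\big\rceil \tag{5}$$
with large absolute constants $C$ and $C'$. The number of rounds is $O(qT\log N)$, as claimed in Theorem 2.

A pseudoinverse can be computed with polynomial work and arithmetic depth $O(\log^2N)$ [21, 22]. So the whole algorithm has polynomial work and depth $\operatorname{polylog}(N)\log(2/\sigma)$.

The algorithm also inherits any fast solver for $AY^2A^\top$. With conjugate gradients, a solve takes $O(n)$ products with $A$ and $A^\top$, and the algorithm stores only $O(N)$ numbers. For polynomials of degree at most $n$ at distinct real nodes, the systems are Hankel and cost $O(N\log^2N)$ operations each [23]. Stopping once $n+1$ atoms remain then gives exact recombination in nearly linear time.

**Las Vegas resets.** The algorithm never returns incorrect moments. If it fails, the classical method finishes in at most $N$ pivots. This happens with probability $O(1/N)$, so the expected number of rounds obeys the same bound. If $\sigma$ is unknown, one can restart with $T=1,2,4,\dots$.

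## 4 Application to empirical measures

An empirical measure has equal weights, so its randomness lies in the points. Write $X_j\in\mathbb R^n$ for the vector of function values at the $j$th sample. These vectors often lie on a lower-dimensional set. We therefore ask only that sums of $m$ of them have a density.

**Theorem 3.** *Let $X_1,\dots,X_N$ be independent random vectors in $\mathbb R^n$, divided into blocks of size $m$, with $N\ge10m^2(n+1)$. Let $K\ge1$. Suppose that $\mathbb E|X_j|\le K$ for all $j$, and that the sum of each block has a density $\rho$ of bounded variation with*
$$\int(1+|x|)\,|\nabla\rho|\le K .$$
*Then, with probability $1-O(1/N)$, one can write $N^{-1}\sum_jX_j$ exactly as a convex combination of at most $n+1$ of the $X_j$ in $O(\log^8N+\log^6N\log K)$ rounds.*

The algorithm holds out one block and spreads its contribution over the other atoms. The randomness of that block then acts as noise in the weights.

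**Reducing random data.** With $m=1$, the theorem covers nondegenerate Gaussian data and independent exponential coordinates, in the whole range $N\ge10(n+1)$. It also covers arbitrary points of the unit ball perturbed by Gaussian noise of standard deviation $\sigma\le1$, with $K=\operatorname{poly}(n,1/\sigma)$.

**Least squares.** In the application of [2, 6], $X_j$ lists the distinct entries of $z_jz_j^\top$, where $z_j\in\mathbb R^d$ holds the covariates and the response. For $z_j\sim\mathcal N(0,\Sigma)$ and $m=d+5$, the block sums are Wishart matrices. Differentiating the Wishart density gives $K=\operatorname{poly}(d,\|\Sigma\|,\|\Sigma^{-1}\|)$.

## 5 Summary

Exact recombination needs only polylogarithmically many rounds of linear algebra once the input carries a little noise. A random walk shrinks many weights at once. The digits that it has not read prevent too many of them from shrinking together, so they can be deleted in large batches. We have not optimized the constants or the powers of $\log N$. Whether the noise can be removed altogether remains open.

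## References

[1] V. Tchakaloff. Formules de cubatures mécaniques à coefficients non négatifs. *Bull. Sci. Math.* 81, 1957.

[2] F. Cosentino, H. Oberhauser, A. Abate. A randomized algorithm to reduce the support of discrete measures. *NeurIPS*, 2020.

[3] P. J. Davis. A construction of nonnegative approximate quadratures. *Math. Comp.* 21, 1967.

[4] C. Litterer, T. Lyons. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.* 22, 2012.

[5] M. Tchernychova. *Carathéodory cubature measures.* PhD thesis, University of Oxford, 2016.

[6] A. Maalouf, I. Jubran, D. Feldman. Fast and accurate least-mean-squares solvers. *NeurIPS*, 2019.

[7] F. Bělík, J. Chan, A. Narayan. Efficient and robust Carathéodory–Steinitz pruning of positive discrete measures. arXiv:2510.14916.

[8] N. Megiddo. On finding primal- and dual-optimal bases. *ORSA J. Comput.* 3, 1991.

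[9] T. Liu, H. Lu. A new crossover algorithm for LP inspired by the spiral dynamic of PDHG. arXiv:2409.14715.

[10] E. Rothberg. Backing PDHG into a corner. arXiv:2511.13894.

[11] Y. T. Lee, A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

[12] D. Spielman, S.-H. Teng. Smoothed analysis of termination of linear programming algorithms. *Math. Program.* 97, 2003.

[13] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.

[14] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44, 2015.

[15] A. Gustafson, H. Narayanan. John's walk. arXiv:1803.02032.

[16] M. B. Cohen, B. Cousins, Y. T. Lee, X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *COLT*, 2019.

[17] A. Nikolov. Randomized rounding for the largest simplex problem. *STOC*, 2015.

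[18] D. Achlioptas. Database-friendly random projections. *J. Comput. System Sci.* 66, 2003.

[19] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.* 40, 2011.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[21] L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Comput.* 5, 1976.

[22] H. P. Decell. An application of the Cayley–Hamilton theorem to generalized matrix inversion. *SIAM Rev.* 7, 1965.

[23] V. Y. Pan. *Structured Matrices and Polynomials.* Birkhäuser, 2001.

## A Properties of Algorithm 1

**Proof of Proposition 1.** The returned vector lies in $L$, is bounded by $\ell/2$, and has a symmetric law. This gives the first three assertions. For the other two, suppose first that all leverage estimates are accurate. This fails with probability at most $N^{-10}$.

*The weights $\lambda$.* We follow [16]. Define
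$$v_j(\lambda)=\ell_j^{-2}u_j^\top\Big(\sum_i\lambda_i\ell_i^{-2}u_iu_i^\top\Big)^{-1}u_j ,$$
so that $\tau_j(\ell/\sqrt\lambda)=\lambda_jv_j(\lambda)$. Every iterate has entries at most $3$ and sum at most $2k+1\le3k$. Also $v_j(\lambda^i)\le2\lambda_j^{i+1}/\lambda_j^i$.

If $u_j\ne0$, then $1/v_j$ is a minimum of linear functions of $\lambda$, and so is concave. By the arithmetic–geometric mean inequality, the average $\lambda$ satisfies
$$v_j(\lambda)\le\prod_{i<m_0}v_j(\lambda^i)^{1/m_0}\le2(3N)^{1/m_0}\le4,\qquad \sum_j\lambda_j\le3k .$$
If $u_j=0$, then $v_j=0$.

*Upper bound.* Let $d^\circ$ be the vector in step 4. Its covariance is $\kappa^2U(U^\top Y^{-2}U)^{-1}U^\top$, so
$$\operatorname{Var}d_j^\circ=\kappa^2\ell_j^2v_j(\lambda)\le4\kappa^2\ell_j^2 .$$
By Hoeffding's inequality, step 5 rejects with probability at most $2Ne^{-1/(32\kappa^2)}\le N^{-10}$.

Write $t_j=d_j/w_j$ for the returned vector $d$. Since $|t_j|\le1/2$ always, we have $\mathbb Et_j^2\le5\kappa^2$, even allowing for inaccurate estimates. By symmetry,
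$$\mathbb E\frac{w_j}{w_j'}=\mathbb E\frac1{1-t_j^2}\le1+\tfrac43\,\mathbb Et_j^2\le1+7\kappa^2 .$$

*Lower bound.* Let $B$ attain $\Psi(w)$. With accurate estimates, $\sum_j(w_j/y_j)^2\le12k$. The Cauchy–Binet formula gives
$$\det(U^\top Y^{-2}U)\le e^{2\Psi(w)}\sum_{|B'|=k}\ \prod_{j\in B'}\frac{w_j^2}{y_j^2}\le e^{2\Psi(w)}\frac{(12k)^k}{k!}\le e^{2\Psi(w)}(12e)^k .$$
Hence the covariance matrix of $(d_j^\circ/w_j)_{j\in B}$ has determinant at least $(\kappa^2/12e)^k$, and trace at least $\kappa^2k/(12e)$.

Put $Z=\sum_{j\in B}(d_j^\circ/w_j)^2$. A linear form $\eta$ in random signs satisfies $\mathbb E\eta^4\le3(\mathbb E\eta^2)^2$, so $\mathbb EZ^2\le3(\mathbb EZ)^2$. By Cauchy–Schwarz, rejection removes at most $\sqrt3N^{-5}\,\mathbb EZ$ from the expectation. Thus $\mathbb E\sum_{j\in B}t_j^2\ge\kappa^2k/40$.

Using $B$ as a candidate in $\Psi(w')$, and symmetry once more,
$$\mathbb E\Psi(w')-\Psi(w)\ge-\mathbb E\sum_{j\in B}\log(1+t_j)=-\tfrac12\,\mathbb E\sum_{j\in B}\log(1-t_j^2)\ge\frac{\kappa^2k}{80}.\qquad\square$$

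## B Properties of Algorithm 2

**Proof of Proposition 2.** Fix the coins. The algorithm can be run by keeping $w-\mu$ and querying $\mu$ in two ways. It asks for the next digit of some $\mu_j$, or for the full value of an atom that is then deleted, unless the run aborts. Each query is determined by the earlier answers. By induction, the inputs that produce a given record form a product set, with factor $D_j$ for $j\in I$ and a single point for $j\notin I$. This proves the first assertion.

Call a dyadic interval $D\subset[0,2\nu_j]$ *light* for $j$ if
$$\mathbb P(\mu_j\in D)<|D|/(N^2\nu_j).$$
The maximal light intervals are disjoint, so $\mu_j$ lies in one with probability at most $2/N^2$. Every $D_j$ is contained in $[0,2\nu_j]$ by (3) at the initial time. Hence, except with probability $2/N$, no $D_j$ is ever light. The conditional density of $w_j$ is then at most $N^2/(\sigma h_j)$.

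It remains to bound $h_j$ from below. At the time $s$ when $h_j$ took its current value, (3) failed for $2h_j$. Thus $w_j(s)\le10Nh_j$.

Given $\mu$, the weight $w_j$ is a martingale during step 1, and it at most doubles in step 6. Dividing it by $2$ at each execution of step 6 gives a nonnegative supermartingale. For fixed $j$ and $s$, the maximal inequality yields
$$\mathbb P\big(w_j(t)>Gw_j(s)\text{ for some }t\ge s\big)\le2^q/G .$$
There are at most $2Nq(T+1)$ pairs $(j,s)$. So, except with probability $2/N$, we always have $h_j\ge\ell_j/(10NG)$. The two bounds together give the claim. $\square$

**Proof of Proposition 3.** Condition on the record. Divide coordinate $j$ by the value of $\ell_j$ at the start of the phase. This changes no leverage score. The initial weights $w_j^0$ are now independent, lie in $[1,2]$, and have densities at most $\phi$. Choose $U$ with orthonormal columns, so that $\Phi(\mathbf 1)=0$.

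Let $w$ be the weight vector after step 1. Put
$$x_j=-\log w_j,\qquad M=\max_jx_j,\qquad \tau_j=\tau_j(w).$$
Convexity of $x\mapsto\Phi(e^{-x})$ gives
$$\Phi(w)\le\sum_j\tau_jx_j\le kM. \tag{6}$$

*Step 1: the walk gains volume.* By (2), $\Psi(w^0)\ge-k\log N$. By (4), $X\ge1000\log N$. Proposition 1 therefore gives
$$\mathbb E\Phi(w)\ge kX/90,\qquad \mathbb Ee^M\le Ne^{7X}\le e^{8X}.$$
In particular, $\mathbb E[M;\,M>9X]\le9Xe^{-X}\le1$. Let
$$\mathcal A=\{\Phi(w)\ge kX/200,\ M\le9X\}.$$
By (6),
$$kX/90\le kX/200+9kX\,\mathbb P(\mathcal A)+k ,$$
so $\mathbb P(\mathcal A)\ge1/2000$. Also $\mathbb Ew_j\le2$, so $\max_jw_j\le N^2$ except with probability $2/N$.

*Step 2: small weights cost volume.* Put $\theta=1/(20N\phi X)$ and
$$\gamma(t)=\max\Big\{1,\ \frac{\theta}{\max(|t|,e^{-9X})}\Big\}.$$
Then $\int_{\mathbb R}(\gamma-1)\le2\theta(1+9X)\le1/(N\phi)$. By independence, for each fixed $z\in L$,
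$$\mathbb E\prod_{j\in I}\gamma(w_j^0+z_j)\le(1+1/N)^N\le e .$$
Let $\omega_k$ be the volume of the unit ball in $L$. By Fubini's theorem and Markov's inequality, except with probability $1/N$,
$$\int_{z\in L,\ |z|\le N^3}\ \prod_{j\in I}\gamma(w_j^0+z_j)\,dz\le3N\,\omega_kN^{3k}. \tag{7}$$
This event depends only on $w^0$. It therefore applies to whatever endpoint the walk chooses.

From now on assume $\mathcal A$, the bound $\max_jw_j\le N^2$, and (7). They hold together with probability at least $1/4000$. The ellipsoid
$$\Big\{w-w^0+u:\ u\in L,\ \sum_j(u_j/w_j)^2\le1\Big\}$$
lies in the domain of (7) and has volume $\omega_ke^{-\Phi(w)}$. On it, $|w_j^0+z_j|\le2w_j$. Since also $w_j\ge e^{-9X}$, the $j$th factor in (7) is at least $\exp((x_j-\beta)_+)$, where
$$\beta=\log(2/\theta)=\log(40N\phi X).$$
Taking logarithms in (7) gives
$$\sum_j(x_j-\beta)_+\le\Phi(w)+5k\log N. \tag{8}$$

*Step 3: small weights have leverage close to one.* By (6), $\Phi(w)\le\sum_j\tau_j(x_j-\beta)_++k\beta$. Inserting this in (8) yields
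$$\sum_j(1-\tau_j)(x_j-\beta)_+\le6k\beta. \tag{9}$$
Let $J=\{j:x_j\ge X/400\}$. By (6) and $\mathcal A$,
$$kX/200\le kX/400+9X|J| ,$$
so $|J|\ge k/3600$.

By (4), $x_j-\beta\ge X/800$ on $J$. By (9), the number of $j\in J$ with $1-\tau_j>\delta$ is at most $4800\,k\beta/(X\delta)$. By (4) again, this is at most $k/7200$. At least $k/7200$ atoms of $J$ remain. $\square$

**Proof of Proposition 4.** Write $\Pi=\Pi(\ell)$ and $Q=\mathrm{Id}-\Pi$. By (1),
$$1-\tau_j(y)=y_j^2a_j^\top(A_IY^2A_I^\top)^+a_j .$$
Since $\ell\le w\le\sqrt2\,\ell$, this gives $Q_{jj}\le2(1-\tau_j(w))$. If the estimates are accurate, $H$ therefore contains the $r$ given atoms, and $Q_{jj}\le8\delta$ on $H$.

We use the matrix Chernoff bound [20] in the following form. Let $Z_j$ be independent positive semidefinite matrices of size at most $N$, with $\|Z_j\|\le R$ and $\|\mathbb E\sum_jZ_j\|\le p$. Then
$$\mathbb P\Big(\Big\|\sum_jZ_j\Big\|\ge6p\Big)\le N\,2^{-6p/R}.$$
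Apply it to $Z_j=\mathbf 1_{\{j\in S\}}Qe_je_j^\top Q$ for $j\in H$, with $R=8\delta$. Except with probability $N^{-19}$,
$$\|Q_{SS}\|=\|Q_{IS}\|^2\le6p .$$
Then $\Pi_{SS}=\mathrm{Id}-Q_{SS}$ is invertible, and its inverse has norm at most $2$. In particular, restriction to $S$ maps $L$ onto $\mathbb R^S$. The extension in step 4 exists and is given by
$$(d_i/\ell_i)_{i\in I}=\Pi_{IS}\Pi_{SS}^{-1}(s-\varepsilon),\qquad \varepsilon_j=\mathbf 1_{\{s_j=-1\}}\,\xi_j/\ell_j .$$

For $i\notin S$, the $i$th row of this matrix is $\alpha_i=-Q_{iS}\Pi_{SS}^{-1}$, and $|\alpha_i|^2\le24p$. By Hoeffding's inequality, $|\langle\alpha_i,s\rangle|\le1/4$ for all $i\notin S$, except with probability $2Ne^{-1/(768p)}\le2N^{-12}$. By (3), $|\varepsilon|\le1/(4\sqrt N)$, so $|\langle\alpha_i,\varepsilon\rangle|\le1/4$. Hence the test in step 5 is passed.

The total failure probability is at most $N^{-11}$. Outside the failure event, surjectivity shows that $k$ drops by the number of $j\in S$ with $s_j=-1$. The expected drop is therefore at least
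$$(1-N^{-12})\,pr/2-N^{-10}\ge pr/3.\qquad\square$$

**Proof of Theorem 2.** Every update preserves $w\ge0$ and $Aw=A\mu$. With the parameters (5),
$$\log(40N\phi X)=O\big(\log^2N+\log(1/\sigma)+\log T\big).$$
Since $\delta^{-1}=O(\log^2N)$, condition (4) holds when $C'$ is large enough in terms of $C$.

Let $k_i$ be the value of $k$ after $i$ phases. Redefine it to be zero once the algorithm has aborted, or once a phase has begun with a record that violates the density bound of Proposition 2. Propositions 3 and 4 give
$$\mathbb Ek_{i+1}\le\Big(1-\frac{p}{3\cdot4000\cdot7200}\Big)\,\mathbb Ek_i .$$
For large $C$ it follows that $\mathbb P(k_q>0)\le\mathbb Ek_q\le1/N$.

The two exceptional events have total probability at most $qN^{-11}+4/N$. Outside them, $k_q=0$ means that the remaining columns are linearly independent. $\square$

## C Properties when applied to empirical measures

**Proof of Theorem 3.** Let $a_j=(1,X_j)$. For a given block, let $a$ be the sum of its columns, and let $A'$ be the matrix of all the other columns. Almost surely $A'$ has full row rank, because the block sums are independent and have densities. Call the block *good* if $|A'^+a|\le1/2$.

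*Finding a good block.* Let $\pi$ be the sum of $a_j^\top(AA^\top)^{-1}a_j$ over the block. These numbers add up to $n+1$ over all blocks. There are at least $10m(n+1)$ blocks, so at least half of them have $\pi\le1/(5m)$. For such a block, $A'A'^\top\succeq(1-\pi)AA^\top$ and
$$|A'^+a|^2\le\frac{m\pi}{1-\pi}\le\frac14 .$$
Test $O(\log N)$ uniformly random blocks, with one solve each, and take the first good one. This succeeds with probability at least $1-1/N$.

Given the data, each block is chosen with probability at most $2m/N$. So it suffices to show, for a fixed block, that the probability that it is good and the following procedure fails is $O(1/N)$.

*The procedure.* Put $\epsilon=N^{-7}K^{-3}$. Draw $t$ uniformly from $[1,2]$ and $\zeta$ uniformly from $[0,\epsilon]^{N-m}$. Set
$$b=t\sum_{j=1}^Na_j,\qquad \mu=A'^+b+(\mathrm{Id}-A'^+A')\zeta .$$
Then $A'\mu=b$. Since $\mathbf 1$ is a row of $A'$, we have $A'^+b=t(\mathbf 1+A'^+a)$. For a good block, $\mu$ therefore lies in the box $[1/4,4]^{N-m}$.

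Run Algorithm 2 on $(A',\mu)$ with $\sigma=\epsilon/5$, and divide the output by $tN$. If the algorithm succeeds, this is the required convex combination.

*Comparison with independent weights.* Consider
$$\tilde\mu=A'^+b+\zeta=A'^+(b+A'\zeta)+(\mathrm{Id}-A'^+A')\zeta .$$
Given $A'$ and $b$, its coordinates are independent with density $1/\epsilon$. If $\tilde\mu$ can lie in the box at all, then all its coordinates lie in $(0,5]$. By Theorem 2, the probability that $\tilde\mu$ lies in the box and Algorithm 2 fails on it is $O(1/N)$.

Given $A'$ and $\zeta$, the vectors $\mu$ and $\tilde\mu$ are the same function of $b$ and of $b+A'\zeta$, respectIt remains to compare the laws of these two vectors. Except with probability $1/N$, all points outside the block have norm at most $N^2K$. Condition on such points, and let $v$ be their sum. The mean $\bar X$ of all $N$ points has a conditional density $\bar\rho$ with
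$$\int(1+|z|)\,|\nabla\bar\rho|\le(N+|v|)K\le2N^3K^2 .$$
The vector $b/N=t(1,\bar X)$ has density
$$(u,x)\longmapsto\mathbf 1_{[1,2]}(u)\,u^{-n}\,\bar\rho(x/u).$$
Differentiating, and counting the jumps at $u=1$ and $u=2$, bounds the total variation of this function by
$$n+2+\int(1+|z|)\,|\nabla\bar\rho|=O(N^3K^2).$$
The shift $A'\zeta/N$ has norm at most $2\epsilon N^2K$. It therefore changes the law of $b/N$ by $O(N^{-2})$ in total variation.

Hence the probability that $\mu$ lies in the box and the algorithm fails is also $O(1/N)$. Since $\log(1/\sigma)=O(\log(NK))$, Theorem 2 gives the stated number of rounds. $\square$
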